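# A minimax correlation-shrinkage prior for Gaussian models of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian prediction for the $p$-dimensional Gaussian model with unrestricted covariance matrix. The prior is an explicit product of powers of all principal minors, and it is invariant under rescaling and reordering of the variables. We prove that its Bayesian predictive density is exactly minimax under the Kullback–Leibler (KL) risk when there are at least $p$ observations and the number of observed and future samples together exceeds a universal multiple of $p$. Its risk is strictly below the minimax value at every covariance matrix. This extends to all dimensions a result known for $p=2$. No other choice of exponents that respects the symmetry between the variables is minimax. The prior also gives a minimax estimator under Stein's loss when the sample size is at least a universal multiple of $p$.

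***Keywords:*** correlation shrinkage, minimaxity, predictive density, right invariant prior, Wishart distribution

## 1 Introduction

Many shrinkage priors for $\mathrm N_p(0,\Sigma)$, such as that of Yang and Berger (1994), act on the eigenvalues of $\Sigma$. The resulting inference depends on the units of the variables. Right invariant priors of triangular groups avoid this and are minimax, but they depend on the order of the variables. We ask for a minimax prior that depends on neither.

For $p=2$, Sei and Komaki (2022) proved that the geometric mean of the two right invariant priors is such a prior. Geometric averaging of priors is also discussed by Berger et al. (2015). Okudo and Sei (2025) carried correlation shrinkage to higher dimensions by restricting the correlation matrix to be circulant. Using the criterion of Komaki (2006), they obtained asymptotic dominance over the Jeffreys prior in that submodel. Here the correlation matrix is unrestricted, the comparison is with a minimax rule, and the sample size is finite.

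Averaging minimax rules over coordinate systems, as in Takemura (1984), also restores symmetry, but it does not supply a prior. Finite-sample minimax priors for independent scale parameters were recently constructed by Li and Komaki (2026).

We now describe the problem. Let $n\ge p\ge2$ and $m\ge1$. We observe $x=(x(1),\dots,x(n))$ and predict $y=(x(n+1),\dots,x(n+m))$, where the $x(i)$ are independent $\mathrm N_p(0,\Sigma)$ vectors. The Bayesian predictive density $p_\pi(y\mid x)$ has KL risk
$$\mathcal R(\pi,\Sigma)=E\log\frac{p(y;\Sigma)}{p_\pi(y\mid x)}.$$
The right invariant prior of the triangular group has a constant risk $\mathcal R_*$. This is the minimax risk among all predictive densities (Komaki, 2002; Liang and Barron, 2004; Bolik and Hofmann, 2024, Theorem 2.10).

The geometric mean of the right invariant priors over all $p!$ orderings is
$$\pi_C(d\Sigma)=\prod_{k=1}^p\ \prod_{\#\mathcal I=k}|\Sigma_{\mathcal I}|^{-1/\binom pk}\,d\Sigma,\tag{1}$$
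where $\Sigma_{\mathcal I}$ is the principal submatrix indexed by $\mathcal I\subset\{1,\dots,p\}$. Write $\Sigma=D_\alpha RD_\alpha$, with $D_\alpha=\operatorname{diag}(\alpha_i)$ and $R$ a correlation matrix. Then (1) is uniform in the $\log\alpha_i$, and its density in $R$ is the same product of minors. For $p=2$ it is the prior of Sei and Komaki (2022).

Our main result implies that there are universal constants $C_0,c>0$ such that
$$\mathcal R(\pi_C,\Sigma)\le\mathcal R_*-\frac{c\,p^3}{\kappa(R)}\,\frac{m}{n(n+m)}\qquad\text{whenever }n+m\ge C_0p,\tag{2}$$
where $\kappa$ denotes the condition number. We do not compute $C_0$, and the range $n+m<C_0p$ remains open for $p\ge3$.

An asymptotic expansion at fixed $\Sigma$ cannot prove minimaxity, because the improvement over $\mathcal R_*$ has infimum zero. Every error term must be bounded by a fraction of the improvement itself, uniformly in $\Sigma$ and $p$. The key bound of this kind is Lemma 2.5.

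Section 2 proves minimaxity for every geometric mean of right invariant priors. Section 3 shows that the exponents in (1) cannot be changed. Section 4 treats estimation.

Throughout, $|A|$, $\|A\|$ and $\|A\|_2$ denote the determinant, operator norm and Frobenius norm of a matrix. For a vector, $|w|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line, and $\psi$ is the digamma function.

## 2 Construction of minimax priors

### 2.1 Geometric means of right invariant priors

We use the precision matrix $K=\Sigma^{-1}$, for which the Jeffreys prior is $\pi_J(dK)=|K|^{-(p+1)/2}dK$. A *flag* $F$ is a chain of subspaces $F_1\subset\dots\subset F_{p-1}$ of $\mathbb R^p$ with $\dim F_k=k$. An orthonormal basis is *adapted* to $F$ if its first $k$ vectors span $F_k$ for every $k$. Let $K_{F_k}$ be the restriction of the quadratic form $K$ to $F_k$, written in an orthonormal basis. Put
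$$u_F(K)=\frac{p-1}2\log|K|-\sum_{k=1}^{p-1}\log|K_{F_k}|.$$
Then $\pi_F=e^{u_F}\pi_J$ is the right invariant prior of the triangular group that preserves $F$. For a probability measure $\mu$ on flags, define
$$u=\int u_F\,d\mu(F),\qquad \pi_\mu=e^u\pi_J.$$
If $\mu$ is uniform on the $p!$ coordinate flags, the identity $|K_{\mathcal I}|=|\Sigma_{\mathcal I^c}|/|\Sigma|$ gives $\pi_\mu=\pi_C$.

Let $f_n$ be the density of the Wishart distribution $\mathrm W_p(n,I)$. In a basis adapted to $F$, write $K=U^\top U$ with $U$ upper triangular and $U_{ii}>0$. Then $e^{u_F}=\prod_iU_{ii}^{2i-p-1}$. By the Bartlett decomposition, the entries of $U$ are independent under $q_F=e^{u_F}f_n$, with
$$U_{ij}\sim\mathrm N(0,1)\quad(i<j),\qquad U_{ii}\sim\chi_{n-p+i}.\tag{3}$$
These degrees of freedom are a permutation of those under $f_n$, so $q_F$ has total mass one. For invertible $g$ we also have
$$u_F(g^\top Kg)=u_{gF}(K)+u_F(g^\top g).\tag{4}$$
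Consequently $Ee^{u_F(K)}=e^{u_F(\Psi)}$ for $K\sim\mathrm W_p(n,\Psi)$.

We measure the failure of this identity for the geometric mean by
$$d_n(\Psi)=u(\Psi)-\log Ee^{u(K)},\qquad K\sim\mathrm W_p(n,\Psi).$$
Hölder's inequality gives $d_n\ge0$, so the posterior is proper. Jensen's inequality and (4) show that $d_n$ is bounded. It is smooth, and $d_n(t\Psi)=d_n(\Psi)$ for $t>0$. When $\sum_{i\le n}x(i)x(i)^\top=I$, the posterior density under $\pi_\mu$ is
$$q=e^{u+d_n(I)}f_n.$$

As in George et al. (2006), the risk is a difference of expected log marginals.

**Lemma 2.1.** *Let $D_n=E\,d_n(X_n^{-1})$, where $X_n=\sum_{i\le n}x(i)x(i)^\top$. Then*
$$\mathcal R_*-\mathcal R(\pi_\mu,\Sigma)=D_n-D_{n+m}.$$

*Proof.* The Jeffreys posterior of $K$ is $\mathrm W_p(n,X_n^{-1})$. The log ratio of the marginal densities under $\pi_\mu$ and $\pi_J$ is therefore $(u-d_n)(X_n^{-1})$. For $\pi_F$ it is $u_F(X_n^{-1})$. Hence
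$$\log p_{\pi_\mu}(y\mid x)=\int\log p_{\pi_F}(y\mid x)\,d\mu+d_n(X_n^{-1})-d_{n+m}(X_{n+m}^{-1}).$$
Take expectations and use $\mathcal R(\pi_F,\Sigma)=\mathcal R_*$. ∎

### 2.2 The dispersion of the flags

Let $P_k^F(\Psi)$ be the projection onto $F_k$ that is orthogonal for the inner product $a^\top\Psi b$. Put
$$H_F=\sum_{k=1}^{p-1}P^F_k,\qquad H=\int H_F\,d\mu.$$
Let $\partial_B$ denote the derivative at $\tau=0$ along $K\mapsto(I+\tau B)^\top K(I+\tau B)$. Differentiating the determinants gives
$$\partial_Bu_F(K)=(p-1)\operatorname{tr}B-2\operatorname{tr}\{H_F(K)B\}.\tag{5}$$

For two flags $F,F'$, let $s_{kl}(\Psi)=\min(k,l)-\operatorname{tr}(P_k^FP_l^{F'})$. Define
$$V(\Psi)=\int\operatorname{tr}\{(H_F-H)^2\}\,d\mu(F)=\iint\sum_{k,l}s_{kl}\,d\mu(F)\,d\mu(F'),$$
$$V(\Psi;F')=\int\operatorname{tr}\{(H_F-H_{F'})^2\}\,d\mu(F)=2\int\sum_{k,l}s_{kl}\,d\mu(F).$$
Then $V(\Psi;F')=V(\Psi)+\operatorname{tr}\{(H_{F'}-H)^2\}$, and its $\mu$-average over $F'$ is $2V(\Psi)$. We have $V(\Psi)>0$ unless $\mu$ is a point mass.

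For $k\le l$, $s_{kl}(\Psi)$ is the squared Frobenius norm of the natural map $F_k\to\mathbb R^p/F'_l$, with both norms induced by $\Psi$. For $k\ge l$ the two flags exchange roles. It follows that
$$\kappa(\Psi)^{-1}s_{kl}(I)\le s_{kl}(\Psi)\le\kappa(\Psi)s_{kl}(I).\tag{6}$$
The same inequalities hold for $V(\Psi)$ and $V(\Psi;F')$.

Replacing $(\mu,g^\top\Psi g)$ by $(g\mu,\Psi)$ changes neither $d_n$ nor $V$. Similarly, the risk of $\pi_\mu$ at $K=g^\top g$ equals the risk of $\pi_{g\mu}$ at $I$. Since $\mu$ is arbitrary, we may normalize either $\Psi$ or $\Sigma$ to the identity.

Write $P_k=P_k^F(I)$ and $P_k^\perp=I-P_k$. In a basis adapted to $F$, define a seminorm by
$$[B]_F^2=\sum_{i>j}(i-j)^2B_{ij}^2=\Big\|\sum_kP_k^\perp BP_k\Big\|_2^2=\sum_{k,l}\|P^\perp_{\max(k,l)}BP_{\min(k,l)}\|_2^2.$$

**Lemma 2.2.**

1. *If $U$ preserves $F$, then $[BU]_F\le\|U\|\,[B]_F$.*
2. *If $B$ preserves $F'$, then $\int[B]_F^2\,d\mu(F)\le4\|B\|^2V(I;F')$.*
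3. *If $X\sim\mathrm W_p(n,I)$ and $n\ge p$, then $EV(X^{-1})\ge V(I)/54$.*

*Proof.* Part 1 follows from the last expression for $[B]_F$ and $UP_k=P_kUP_k$.

For part 2, let $P'_j=P_j^{F'}(I)$. For $k\le l$, take $j=\lfloor(k+l)/2\rfloor$. Since $BP_j'=P'_jBP'_j$,
$$P_l^\perp BP_k=(P_l^\perp P'_j)BP'_jP_k+P_l^\perp B\{(I-P'_j)P_k\}.$$
Its squared Frobenius norm is at most $2\|B\|^2(s_{lj}+s_{kj})$. Given one of $k,l$ together with $j$, there are at most two choices for the other. Summing over all ordered pairs gives $[B]_F^2\le8\|B\|^2\sum_{k,j}s_{kj}$, which proves part 2.

For part 3, we first show that
$$Es_{kl}(X^{-1})\ge s_{kl}(I)/27\qquad\text{if }k\le l\le2k.\tag{7}$$
Only the restriction of $X^{-1}$ to $F_k+F'_l$ matters. This subspace has dimension $p'\le3k$, and the inverse of the restriction is $\mathrm W_{p'}(n-p+p',I)$. We may therefore assume $p\le3k$, so that $n-p+k\ge n/3$. We may also assume $s=s_{kl}(I)>0$.

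Let the columns of $O$ and $O'$ be orthonormal bases of $F_k$ and $(F'_l)^\perp$. Put
$$J=O'^\top O,\qquad A=(O^\top X^{-1}O)^{-1},\qquad Q=O'^\top XO'.$$
Then $s=\|J\|_2^2$ and $s_{kl}(X^{-1})=\operatorname{tr}(J^\top Q^{-1}JA)$. Moreover $A\sim\mathrm W_k(n-p+k,I)$ and $A\preceq O^\top XO$. The Cauchy–Schwarz inequality gives
$$(ns/3)^2\le\{E\operatorname{tr}(J^\top JA)\}^2\le Es_{kl}(X^{-1})\cdot E\operatorname{tr}(J^\top QJA).$$
With $M=O'JO^\top$, the last factor is at most
$$E\operatorname{tr}(M^\top XMX)=n^2\|M\|_2^2+n\operatorname{tr}(M^2)+n(\operatorname{tr}M)^2\le3n^2s.$$
This proves (7).

For a general pair $(k,l)$, replace the smaller index by $\lfloor(k+l)/2\rfloor$. This does not decrease $s_{kl}$, it is at most two-to-one, and it produces a pair covered by (7) or its mirror image. Those pairs therefore carry at least half of $\sum_{k,l}s_{kl}(I)$, and part 3 follows. ∎

The next lemma controls the condition numbers that enter through (6).

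**Lemma 2.3.** *Let $n\ge12p$. Suppose that $K\sim q$, or that $K\sim\mathrm W_p(s,I)$ with $s\in[n,n+1]$. Then*
$$E\|K/n\|^8+E\|nK^{-1}\|^8\le C.$$

*Proof.* In both cases the density is proportional to $e^vf_n$, where $|\partial v/\partial\log\lambda_i|\le p/2$ for each eigenvalue $\lambda_i$ when the eigenvectors are fixed. For $v=u$, this holds because $\partial\log|K_{F_k}|/\partial\log\lambda_i\in[0,1]$. Thus the law of the ordered eigenvalues has an increasing density relative to its counterpart under $\mathrm W_p(n-p,I)$. It has a decreasing density relative to its counterpart under $\mathrm W_p(n+p,I)$.

The ordered eigenvalues of $W\sim\mathrm W_p(\nu,I)$ are associated: any two increasing functions of them have nonnegative covariance (Dykstra and Hewett, 1978). It therefore suffices to bound $E\|W\|^8$ for $\nu=n+p$ and $E\|W^{-1}\|^8$ for $\nu=n-p$. These bounds follow from
$$\Pr(\|W\|^{1/2}>\sqrt\nu+\sqrt p+t)\le e^{-t^2/2},\qquad
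\Pr\Big(\|W^{-1}\|^{1/2}>\frac{e\sqrt\nu\,t}{\nu-p+1}\Big)\le t^{-(\nu-p)}$$
for $t\ge1$ (Halko et al., 2011, Section 10), since $\nu-p\ge20$. ∎

### 2.3 The effect of the sample size and of the data

A density $b$ on a convex set is *$\nu$-strongly log-concave* if $-\log b(w)-\nu|w|^2/2$ is convex. We use three standard consequences (Bakry et al., 2014):
$$\mathrm{KL}(\tilde b\,\|\,b)\le\frac1{2\nu}E_{\tilde b}|\nabla\log(\tilde b/b)|^2,\qquad
\operatorname{Var}_bh\le\frac1\nu E_b|\nabla h|^2,\qquad
E_be^{a^\top(w-E_bw)}\le e^{|a|^2/(2\nu)}.\tag{8}$$

We first vary $n$ with $\Psi$ fixed.

**Lemma 2.4.** *For $n\ge p$, we have $d_{n+1}\le d_n$. For $n\ge12p$,*
$$d_n(\Psi)-d_{n+1}(\Psi)\ge\frac{cV(\Psi)}{n^2},\qquad d_n(\Psi)\le\frac{CV(\Psi)}n.$$

*Proof.* Take $\Psi=I$. Let $z\sim\mathrm N_p(0,I)$ be independent of $K$, and put $K'=K+zz^\top$ and $w=K'^{-1/2}z$. If $K\sim f_n$, then $K'\sim f_{n+1}$ is independent of $w$, whose density on the unit ball is proportional to $(1-|w|^2)^{(n-p-1)/2}$. If $K\sim q_F$, the joint density is therefore $e^{u_F(K')}f_{n+1}(K')\,b_F(w)$, where
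$$b_F(w)\propto(1-|w|^2)^{(n-2)/2}\prod_{k=1}^{p-1}(1-|Q_kw|^2)^{-1}$$
and $Q_k$ is the Euclidean projection onto $K'^{1/2}F_k$. By rotation invariance the integral of $b_F$ does not depend on $K'$, so it equals one.

Put $\zeta(K')=\int\exp\{\int\log b_F(w)\,d\mu\}\,dw$. Hölder's inequality gives $\zeta\le1$. For $K\sim q$, the same change of variables gives
$$d_n(I)-d_{n+1}(I)=\log E\{1/\zeta(K')\}\ge-E\log\zeta(K')\ge0.\tag{9}$$
We claim that, for $n\ge12p$,
$$-\log\zeta(K')\ge V(K')/(64n^2).\tag{10}$$

Let $S_F=K'^{1/2}\{H_F(K')-H(K')\}K'^{-1/2}$. This matrix is symmetric, with trace zero and $\|S_F\|\le p$. Also $\int S_F\,d\mu=0$ and $\int\|S_F\|_2^2\,d\mu=V(K')$. With $\tau=1/32$, Hölder's inequality gives
$$\log\zeta(K')\le\int\log E_{b_F}e^{-\tau w^\top S_Fw}\,d\mu.\tag{11}$$
We bound the mean and the fluctuation of the quadratic form separately.

For the mean, use a basis adapted to $K'^{1/2}F$ and let $a_i=n-p+i$. The variables $w_i(1-\sum_{j<i}w_j^2)^{-1/2}$ are independent and symmetric, and their squares have the laws $\mathrm{Beta}(1/2,a_i/2)$. Hence
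$$E_{b_F}ww^\top=\operatorname{diag}(\gamma_i)=\gamma_pI+\sum_k(\gamma_k-\gamma_{k+1})Q_k,\qquad\gamma_i=\frac{a_1}{a_i(a_i+1)}.$$
Here $\gamma_k-\gamma_{k+1}=2a_1/\{a_k(a_k+1)(a_k+2)\}\ge n^{-2}$. Since $\int\operatorname{tr}(Q_kS_F)\,d\mu=\iint\sum_ls_{kl}(K')\,d\mu\,d\mu\ge0$, we obtain
$$\int E_{b_F}(w^\top S_Fw)\,d\mu\ge V(K')/n^2.\tag{12}$$

For the fluctuation, put $\nu=n-2p\ge n/2$. Up to a constant,
$$-\log b_F(w)=-\frac\nu2\log(1-|w|^2)-\sum_k\log\Big(1-\frac{|(I-Q_k)w|^2}{1-|Q_kw|^2}\Big).$$
Each fraction is convex in $w$, so $b_F$ is $\nu$-strongly log-concave. Take an independent copy $w'$ of $w$, and put $\xi=(w-w')/\sqrt2$ and $\eta=(w+w')/\sqrt2$. Given $\eta$, the law of $\xi$ is symmetric and $\nu$-strongly log-concave. The vector $\eta$ is centered and satisfies the last bound in (8). Write $S=S_F$, and let $z'$ be an independent standard normal vector. Jensen's inequality and (8) give
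$$\begin{aligned}
Ee^{-\tau(w^\top Sw-Ew^\top Sw)}&\le Ee^{-2\tau\xi^\top S\eta}\le Ee^{2\tau^2|S\eta|^2/\nu}=Ee^{2\tau z'^\top S\eta/\sqrt\nu}\\
&\le Ee^{2\tau^2|Sz'|^2/\nu^2}=|I-4\tau^2S^2/\nu^2|^{-1/2}\le e^{16\tau^2\|S\|_2^2/n^2}.
\end{aligned}$$
Together with (11) and (12), this proves (10).

Now $\kappa(K')\le(\|K\|+|z|^2)\|K^{-1}\|$. By (6), Jensen's inequality and Lemma 2.3, $EV(K')\ge V(I)/E\kappa(K')\ge cV(I)$. The lower bound in the lemma follows from (9) and (10).

For the upper bound, note that $d_n(I)=\int\mathrm{KL}(q\,\|\,q_F)\,d\mu$. The law (3) is 1-strongly log-concave. By (5), the derivative of $u-u_F$ in the direction $\dot U$ is $2\operatorname{tr}(U^{-1}\tilde S_F\dot U)$, where
$$\tilde S_F=U\{H_F(K)-H(K)\}U^{-1}\tag{13}$$
is symmetric and $\int\|\tilde S_F\|_2^2\,d\mu=V(K)$. Thus (8), (6) and Lemma 2.3 give
$$d_n(I)\le2E_q\{\|K^{-1}\|V(K)\}\le CV(I)/n.\qquad∎$$

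We next vary $\Psi$ with $n$ fixed. The point of the following lemma is that (16) is quadratic in the distances between the flags and has no factor depending on $p$.

**Lemma 2.5.** *Let $n\ge12p$ and $N=E_qH(K)-H(I)$. Then*
$$E_qK=(n+p-1)I-2H(I)-2N,\qquad\partial_Bd_n(I)=2\operatorname{tr}(NB).\tag{14}$$
*The matrix $N$ is symmetric, and*
$$\|N\|\le Cp,\qquad\|N\|_2\le C(p/n)V(I)^{1/2}.\tag{15}$$
*If $B$ preserves a flag $F'$, then*
$$|\operatorname{tr}(NB)|\le\frac Cn\|B\|\,V(I;F').\tag{16}$$

*Proof.* If a flow preserves $\pi_J$ and the derivative of $\log(q/\pi_J)$ along it is $q$-integrable, that derivative has mean zero under $q$. The required integrability follows below from Lemma 2.3 and $\|H(K)\|\le p\,\kappa(K)^{1/2}$. The latter bound also gives $\|N\|\le Cp$.

By (5),
$$\partial_B\log(q/\pi_J)=(n+p-1)\operatorname{tr}B-\operatorname{tr}(KB)-2\operatorname{tr}\{H(K)B\}.\tag{17}$$
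Taking $B$ constant proves the first identity in (14), and hence the symmetry of $N$. Differentiating the Wishart density gives $\partial_Bd_n(I)=\partial_Bu(I)-\operatorname{tr}\{(E_qK-nI)B\}$, which yields the second identity.

Now fix $F$, $k$ and any matrix $B$, and write $K=U^\top U$ in a basis adapted to $F$. Put
$$M=U^{-1}P_kU^{-\top}B^\top P_k^\perp.$$
Partition matrices after the $k$th coordinate. The only nonzero block of $M$ is $M_{12}=K_{11}^{-1}(B_{21})^\top$. The flow $K\mapsto(I+\tau M)^\top K(I+\tau M)$ translates $K_{12}$ and fixes both $K_{11}$ and its Schur complement. It therefore preserves $\pi_J$.

Since $M$ is strictly upper triangular and $H_F(K)$ is upper triangular, $\operatorname{tr}M=\operatorname{tr}\{H_F(K)M\}=0$. Also
$$\operatorname{tr}(KM)=\operatorname{tr}(B_{21}K_{11}^{-1}K_{12})=\operatorname{tr}[B\{P_k^F(K)-P_k\}].$$
Applying (17) to this flow gives
$$E_q\operatorname{tr}[B\{P^F_k(K)-P_k\}]=2E_q\operatorname{tr}[\{H_F(K)-H(K)\}M].$$
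Sum over $k$ and use (13):
$$E_q\operatorname{tr}[B\{H_F(K)-H_F(I)\}]=2E_q\operatorname{tr}\Big\{U^{-1}\tilde S_F\Big(\sum_kP_k^\perp BU^{-1}P_k\Big)^{\!\top}\Big\}.$$
By Lemma 2.2(1), the absolute value of the right side is at most $2[B]_F\,E_q(\|K^{-1}\|\,\|\tilde S_F\|_2)$. Integrate over $F$. The Cauchy–Schwarz inequality, (6) and Lemma 2.3 give
$$|\operatorname{tr}(NB)|\le\frac Cn\,V(I)^{1/2}\Big(\int[B]_F^2\,d\mu\Big)^{1/2}.$$
The second bound in (15) follows from $[B]_F\le p\|B\|_2$. The bound (16) follows from Lemma 2.2(2) and $V(I)\le V(I;F')$. ∎

### 2.4 Minimaxity

**Theorem 2.1.** *There are universal constants $C_0,c>0$ with the following property. If $n\ge p\ge2$, $m\ge1$ and $n+m\ge C_0p$, then for every $\mu$ and $\Sigma$,*
$$\mathcal R(\pi_\mu,\Sigma)\le\mathcal R_*-c\,V(\Sigma^{-1})\frac m{n(n+m)}.$$
*Thus the Bayesian predictive density based on $\pi_\mu$ is minimax. Unless $\mu$ is a point mass, its risk is strictly smaller at every $\Sigma$ than that of each right invariant prior $\pi_F$.*

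*Proof.* Take $\Sigma=I$ and write $V=V(I)$. Choose $F'$ with $V(I;F')\le2V$, and use a basis adapted to $F'$.

First let $n\ge12p$. For real $s\in[n,n+1]$, let $T$ be upper triangular with independent entries
$$T_{ij}\sim\mathrm N(0,1)\quad(i<j),\qquad T_{ii}\sim\chi_{k_i},\quad k_i=s-p+i.$$
Then $X=TT^\top\sim\mathrm W_p(s,I)$. Put $h(T)=d_{n+1}(X^{-1})$ and $\varphi(s)=Eh(T)$. Lemmas 2.4 and 2.2(3) give
$$\begin{aligned}
D_n-D_{n+1}&=E(d_n-d_{n+1})(X_n^{-1})-\{\varphi(n+1)-\varphi(n)\}\\
&\ge cV/n^2-\sup_s|\varphi'(s)|.
\end{aligned}\tag{18}$$

To bound the gradient of $h$, normalize $X^{-1}$ to the identity by $g=T^{-1}$, which preserves $F'$. An upper triangular variation $\dot T$ then corresponds to $B=-T^{-1}\dot T$, which also preserves $F'$. By (14), (16) and (6),
$$|\langle\nabla h,\dot T\rangle|\le\frac{CV}n\,\kappa(X)\,\|T^{-1}\|\,\|\dot T\|.\tag{19}$$
Scale invariance of $d_{n+1}$ gives $\langle\nabla h,T\rangle=0$.

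Differentiating the $\chi$ densities gives $\varphi'(s)=\sum_i\operatorname{Cov}(h,\log T_{ii})$. For $t\sim\chi_k$ and bounded smooth $f$ with $Ef'(t)^2<\infty$, we have $\operatorname{Cov}(t^2,f)=E\{tf'(t)\}$. In addition,
$$\operatorname{Var}\Big(\log t-\frac{t^2}{2k}\Big)=\frac14\psi'(k/2)-\frac1{2k}\le\frac1{k^2}.$$
By the variance bound in (8), the functional $f'\mapsto\operatorname{Cov}(\log t-t^2/(2k),f)$ has norm at most $1/k$ on $L^2(\chi_k)$. The Riesz representation theorem therefore gives a function $\sigma_k$ such that
$$\operatorname{Cov}(\log t,f)=E\Big[\Big\{\frac t{2k}+\sigma_k(t)\Big\}f'(t)\Big],\qquad E\sigma_k(t)^2\le k^{-2}.$$
Apply this to each $T_{ii}$, conditionally on the other entries, and use $\langle\nabla h,T\rangle=0$. We obtain $\varphi'(s)=E\langle\nabla h,\dot T\rangle$ with
$$\dot T=\operatorname{diag}\Big(\frac{T_{ii}}{2k_i}+\sigma_{k_i}(T_{ii})\Big)-\frac T{2n}.$$

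Let $Z$ be the strictly upper triangular part of $T$. It is a conditional expectation of a full $p\times p$ Gaussian matrix, so $E\|Z\|^2\le Cp$. Hence
$$E\|\dot T\|^2\le C\Big\{\frac{p^2}{n^4}E\|T\|^2+\sum_ik_i^{-2}+\frac{E\|Z\|^2}{n^2}\Big\}\le\frac{Cp}{n^2}.$$
Lemma 2.3 gives $E\{\kappa(X)^2\|T^{-1}\|^2\}\le C/n$. By (19) and the Cauchy–Schwarz inequality,
$$|\varphi'(s)|\le\frac{CV}{n^2}\sqrt{\frac pn}.$$
It follows from (18) that there is a universal integer $C_1\ge12$ such that $D_n-D_{n+1}\ge cV/n^2$ for all $n\ge n_1=C_1p$. Summing and applying Lemma 2.1 proves the theorem for $n\ge n_1$.

Finally, let $p\le n<n_1$. Lemma 2.4 and $d_j\ge0$ give
$$d_n(\Psi)\ge d_{n_1}(\Psi)\ge cV(\Psi)\sum_{j\ge n_1}j^{-2}.$$
Thus $D_n\ge cV/p$ by Lemma 2.2(3). On the other hand, Lemma 2.4, (6) and Lemma 2.3 give $D_{n+m}\le CV/(n+m)$. If $C_0$ is large enough, then $D_n-D_{n+m}\ge cV/(2p)$. This suffices because $m/\{n(n+m)\}\le1/p$. ∎

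**Corollary 2.1.** *Under the conditions of Theorem 2.1, the prior $\pi_C$ satisfies (2) and gives a minimax predictive density.*

*Proof.* For the uniform measure on coordinate flags, $H(I)=\frac{p-1}2I$. Each $H_F(I)$ has eigenvalues $0,\dots,p-1$, so $V(I)=p(p^2-1)/12$. Diagonal matrices preserve all coordinate flags. Hence $V(\Sigma^{-1})=V(R^{-1})\ge V(I)/\kappa(R)$ by (6). ∎

For $n\ge12p$, the improvement in Theorem 2.1 is at most $D_n\le CV(\Sigma^{-1})/n$. When also $m\ge n$, the theorem therefore gives its exact order, uniformly in $p$, $\mu$ and $\Sigma$.

## 3 Optimality in a class of priors

Okudo and Sei (2025) showed that their prior is asymptotically optimal in a one-parameter family as the correlation parameters diverge. There is a finite-sample counterpart for (1). For $a\in\mathbb R^p$, let
$$\pi_a(d\Sigma)=\prod_{k=1}^p\ \prod_{\#\mathcal I=k}|\Sigma_{\mathcal I}|^{-a_k/\binom pk}\,d\Sigma.$$
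Each of these priors gives a scale- and permutation-equivariant predictive density whenever the posterior is proper. The class contains $\pi_J^t\pi_C^{1-t}$ for all real $t$.

**Theorem 3.1.** *Let $n\ge p$ and $m\ge1$. If $a\ne(1,\dots,1)$ and the posterior is proper, then $\sup_\Sigma\mathcal R(\pi_a,\Sigma)>\mathcal R_*$. Consequently, for $n+m\ge C_0p$, $\pi_C$ is the only minimax prior in the class.*

*Proof.* For $b\in\mathbb R^p$, put $v_F=u_F+\sum_ib_i\log U_{ii}^2$, where $U$ is the Cholesky factor in a basis adapted to $F$. This function also satisfies (4). By $|K_{\mathcal I}|=|\Sigma_{\mathcal I^c}|/|\Sigma|$, the prior $\pi_a$ is the geometric mean of $e^{v_F}\pi_J$ over the coordinate flags for a unique $b$. Here $b=0$ exactly when $a=(1,\dots,1)$.

Let $G=(j^{i-1})_{i,j}$ and $g_t=\operatorname{diag}(t^p,\dots,t)G$. Every $k\times k$ minor in the first $k$ rows of $G$ is a nonzero Vandermonde determinant. Hence, as $t\to\infty$, $g_tF$ converges to the standard flag $F^0$ for every coordinate flag $F$. The risk of $\pi_a$ at $K=g_t^\top g_t$ equals the risk at $I$ of $e^{v^t}\pi_J$, where $v^t=(p!)^{-1}\sum_Fv_{g_tF}$. We have $v^t\to v_{F^0}$ locally uniformly.

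Put $M_\nu^t(\Psi)=Ee^{v^t(K)}$ for $K\sim\mathrm W_p(\nu,\Psi)$. By (3) and (4), with Hölder's inequality for the upper bound and Fatou's lemma for the lower bound,
$$M^t_\nu(\Psi)\longrightarrow e^{v_{F^0}(\Psi)}\prod_iE\{(\chi^2_{\nu-p+i})^{b_i}\}\in(0,\infty].\tag{20}$$

Suppose that this limit is finite for $\nu=n$. Then it is finite for $\nu=n+m$, and the predictive densities converge pointwise to that of $e^{v_{F^0}}\pi_J$. The squared Cholesky diagonal entries of $X_\nu^{-1}$ have the laws $1/\chi^2_{\nu-p+i}$. The risk of the limit is therefore
$$\mathcal R_*+\sum_i\Big\{\Lambda\Big(\frac{n-p+i}2,b_i\Big)-\Lambda\Big(\frac{n+m-p+i}2,b_i\Big)\Big\},$$
where $\Lambda(r,\beta)=\log\Gamma(r+\beta)-\log\Gamma(r)-\beta\psi(r)$. Strict concavity of $\psi$ gives $\partial_r\Lambda<0$ for $\beta\ne0$, so this risk exceeds $\mathcal R_*$. The conclusion follows from Fatou's lemma, applied to the nonnegative KL integrand $f\log(f/\hat f)-f+\hat f$, where $f$ and $\hat f$ are the true and predictive densities.

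Suppose instead that the limit in (20) is infinite for $\nu=n$. Then, for fixed $x$, the posterior probability of each compact set of positive definite matrices tends to zero. The prior densities are homogeneous of a common degree, so $\operatorname{tr}(KX_n)$ has a posterior gamma law that does not depend on $t$. It follows that $|K|^{m/2}$ is uniformly integrable and tends to zero in posterior probability. Since $p(y;K^{-1})\le|K|^{m/2}$, the predictive density tends to zero pointwise. By Fatou's lemma, the risk tends to infinity. ∎

## 4 Estimation of the covariance matrix

Under Stein's loss $\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-p$, the generalized Bayes estimator is $\{E(K\mid x)\}^{-1}$. For $\pi_F$ it is the triangular estimator of James and Stein (1961), which is minimax with a constant risk $\mathcal L_*$.

**Theorem 4.1.** *There are universal constants $C_2,c>0$ such that, for $n\ge C_2p$, the generalized Bayes estimator based on $\pi_\mu$ has risk at most $\mathcal L_*-cV(\Sigma^{-1})/n^2$. In particular, $\pi_C$ gives a scale- and permutation-equivariant minimax estimator.*

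*Proof.* Take $\Sigma=I$, and take $V$, $F'$ and $X=TT^\top$ as in the proof of Theorem 2.1, with $s=n$. Given the data, change coordinates by $g=T^{-1}$. Then $X$ becomes $I$ and the true precision becomes $W=T^\top T$. The two dispersions in the new coordinates are
$$V_1=V(X^{-1}),\qquad V_2=V(X^{-1};F'),\qquad V_1\le V_2\le2\kappa(X)V.$$

By (14), the posterior means of the precision under $\pi_F$ and $\pi_\mu$ are
$$A_F=(n+p-1)I-2H_F,\qquad A=(n+p-1)I-2H-2N,$$
with $H_F$, $H$ and $N$ computed in the new coordinates. Their eigenvalues lie in $[n-Cp,n+Cp]$. Put $\Delta_F=A_F-A$. By (15),
$$\int\Delta_F\,d\mu=2N,\qquad4V_1\le\int\|\Delta_F\|_2^2\,d\mu\le CV_1,\qquad\|\Delta_{F'}\|_2^2\le CV_2.$$

Up to a common additive term, the loss of $A^{-1}$ is $\ell(A)=\operatorname{tr}(A^{-1}W)+\log|A|$. Its gradient is $Y(A)=A^{-1}(A-W)A^{-1}$. We have
$$A_F^{-1}=A^{-1}-A^{-1}\Delta_FA^{-1}+A^{-1}\Delta_FA_F^{-1}\Delta_FA^{-1}.$$
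Together with Taylor's formula for the log determinant, this gives
$$\ell(A_F)-\ell(A)\ge\operatorname{tr}\{Y(A)\Delta_F\}+\Big\{\frac{\lambda_{\min}(W)}{(n+Cp)^3}-\frac1{2(n-Cp)^2}\Big\}\|\Delta_F\|_2^2.$$
For a matrix $M$, let $M^+$ be its upper triangular part with the diagonal halved. Put $\epsilon=\{\|(W-nI)^+\|+p\}/n$, so that $\|W-nI\|\le2n\epsilon$. Integrating over $F$ gives
$$\int\ell(A_F)\,d\mu-\ell(A)\ge2\operatorname{tr}\{NY(A)\}+\frac{2V_1-C\epsilon V_2}{n^2}.\tag{21}$$

We have $\|Y(A)-Y(A_{F'})\|_2\le C(1+\epsilon)V_2^{1/2}/n^2$. By (15), replacing $Y(A)$ by $Y(A_{F'})$ in (21) costs at most $C\epsilon V_2/n^2$. Since $A_{F'}$ is diagonal, $\|Y(A_{F'})^+\|\le C\epsilon/n$. The symmetry of $N$ and (16) then give
$$|\operatorname{tr}\{NY(A_{F'})\}|=2|\operatorname{tr}\{NY(A_{F'})^+\}|\le C\epsilon V_2/n^2.$$
Take expectations in (21) and use Lemmas 2.2(3) and 2.3. The improvement over $\mathcal L_*$ is at least
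$$\Big\{\frac1{27}-C(E\epsilon^2)^{1/2}\Big\}\frac V{n^2}.$$

It remains to show that $E\epsilon^2\le Cp/n$. Write $T=T_0+Z$ with $T_0$ diagonal. Then
$$(W-nI)^+=\tfrac12(T_0^2-nI)+T_0Z+(Z^\top Z)^+.$$
The first two terms have mean squared operator norm at most $Cnp$. For unit vectors $a,b$,
$$a^\top(Z^\top Z)^+b=\operatorname{tr}\{Z(ab^\top)^+Z^\top\}$$
is a quadratic form in independent standard normal variables. Its matrix has operator norm at most one and Frobenius norm at most $\sqrt p$, and its mean is at most $p$ in absolute value. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $t\ge p$ with probability at most $2e^{-ct}$. A union bound over two $1/4$-nets of the sphere, each of size at most $9^p$, gives $E\|(Z^\top Z)^+\|^2\le Cp^2$. Hence $E\epsilon^2\le Cp/n$, and the theorem follows for large enough $C_2$. ∎

## References

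D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. O. Berger, J. M. Bernardo, and D. Sun. Overall objective priors. *Bayesian Analysis*, 10:189–221, 2015.

J. Bolik and T. Hofmann. Optimality of right-invariant priors. arXiv:2412.12054, 2024.

R. L. Dykstra and J. E. Hewett. Positive dependence of the roots of a Wishart matrix. *Annals of Statistics*, 6:235–238, 1978.

E. I. George, F. Liang, and X. Xu. Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, 34:78–91, 2006.

N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

W. James and C. Stein. Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1:361–379, 1961.

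F. Komaki. Bayesian predictive distribution with right invariant priors. *Calcutta Statistical Association Bulletin*, 52:171–179, 2002.

F. Komaki. Shrinkage priors for Bayesian prediction. *Annals of Statistics*, 34:808–819, 2006.

X. Li and F. Komaki. Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374, 2026.

F. Liang and A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, 50:2708–2726, 2004.

M. Okudo and T. Sei. Shrinkage priors for circulant correlation structure models. arXiv:2504.12615, 2025.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

T. Sei and F. Komaki. A correlation-shrinkage prior for Bayesian prediction of the two-dimensional Wishart model. *Biometrika*, 109:1173–1180, 2022.

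A. Takemura. An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba Journal of Mathematics*, 8:367–376, 1984.

R. Yang and J. O. Berger. Estimation of a covariance matrix using the reference prior. *Annals of Statistics*, 22:1195–1211, 1994.
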